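\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\St}{\mathrm{St}(p,n)}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Pol}{\mathrm{P}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\g}{\widehat{g}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Gradient Descent on the Stiefel Manifold with One Newton--Schulz Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Su and Huang: gradient descent on the Stiefel manifold, with the retraction replaced by one Newton--Schulz iteration, converges globally and, under a local Polyak--\L ojasiewicz condition, at a linear rate. The main difficulty is to show that a vanishing cap on the step length eventually stops forcing small step sizes. We observe that the error of the inexact retraction is negligible relative to the decrease of a merit function, whether or not the cap is active. One contraction inequality then yields both the lower bound on the step sizes and the linear rate. The original complexity bounds and convergence factor are retained. The argument also proves that the iterates converge, and it covers a wider class of caps.
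\end{abstract}

\noindent\textbf{Keywords:} Stiefel manifold, inexact retraction, Newton--Schulz iteration, merit function, linear convergence

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{problem}
\min_{X\in\St} f(X),\qquad \St=\{X\in\mathbb{R}^{n\times p}: X^TX=I_p\},
\end{equation}
for a continuously differentiable function $f:\mathbb{R}^{n\times p}\to\mathbb{R}$. Riemannian algorithms~\cite{AMS} keep their iterates feasible by means of a retraction, which usually costs a matrix factorization or inversion.

Infeasible methods use matrix products instead. Examples are augmented Lagrangian methods~\cite{GLY} and the landing algorithm~\cite{AP,AVGA}. Sun et al.~\cite{SCGS} proved local linear convergence of the latter by transferring a Polyak--\L ojasiewicz (P\L) inequality from the manifold to a smooth merit function. The classical nonsmooth merit function, the objective plus a multiple of the constraint violation~\cite{Han}, was used for related methods by Schechtman et al.~\cite{STMM} and by Xie and Li~\cite{XL}. Bai and Mei~\cite{BM} showed that a first-order SQP method has the local rate of Riemannian gradient descent. Newton--Schulz iterations appear in a method for group synchronization~\cite{PHCH} and in a second-order landing method~\cite{XGA}.

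Recently, Su and Huang~\cite{SH} introduced the algorithm IRGD-StieONS, in which each gradient step is followed by one Newton--Schulz iteration. The step size $\alpha_k$ is found by backtracking, and the length of the step is capped by a number $t_k$ that tends to zero. Their main result is global convergence with complexity bounds~\cite[Theorem~3.8]{SH} together with local linear convergence~\cite[Theorems~3.10 and~3.11]{SH}. To our knowledge, theirs is the only proof. Its hardest part shows that $\alpha_k$ stays away from zero in spite of the cap. For $t_k=\Theta(k^{-a})$ with $\frac14<a<\frac12$, an induction with three cases bounds the objective error by $O(k^{-2a})$, and an argument by contradiction then bounds $\alpha_k$. A second recursion is needed afterwards for the linear rate.

We prove the same result more directly. Our contributions are the following.
\begin{itemize}
\item The local analysis is reduced to one inequality (Lemma~\ref{lem:key}). The retraction error is at most the minimum of two quantities, hence at most their geometric mean, and this mean is negligible even under the crude bound $\alpha_k\ge ct_k$. Thus a merit function contracts by a factor $1-ct_k$ before anything more is known about $\alpha_k$. It therefore decays faster than $t_k^2$, which gives the lower bound on $\alpha_k$. The same inequality then gives the linear rate.
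\item The global analysis is shortened. The line search is treated by one Lipschitz estimate, without a case distinction. The gradients tend to zero because their squared norms have summable increments, so the sequence lemma~\cite[Lemma~2.1]{SH} is not needed.
\item No hypothesis is added and no constant is lost. In addition, the iterates converge to a single point, the feasibility violation decays with the square of the convergence factor, and the restriction on the decay of $t_k$ in the local result is removed (Remark~\ref{rem:general}).
\end{itemize}
The algorithm, the assumptions, the majorant $\theta_k$, the comparison of an iterate with its polar factor, and the summation behind the complexity bounds are taken from~\cite{SH}. A merit function of the form we use also appears there, but only after the step sizes have been bounded below. None of the lemmas or theorems of~\cite{SH} is assumed, and its stochastic variant is not considered.

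Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:analysis} recalls the algorithm and proves its convergence, and Section~\ref{sec:conclusion} concludes. A few elementary computations are carried out in the Appendix.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle_\F$ and $\|\cdot\|_\F$ for the Frobenius inner product and norm, $\dist$ for the Frobenius distance, and $\mathrm{skew}(A)=\frac12(A-A^T)$. For eventually nonnegative sequences, $a_k=O(b_k)$ means that $a_k\le Cb_k$ for some $C$ and all large $k$, and $a_k=o(b_k)$ means that every $C>0$ will do. We write $a_k=\Theta(b_k)$ if $a_k=O(b_k)$ and $b_k=O(a_k)$. A positive number divided by zero is $+\infty$.

Let $\delta(X)=\|I_p-X^TX\|_\F$ and $\St^{\epsilon}=\{X:\delta(X)\le\epsilon\}$. The canonical norm extends to $X\in\St^{0.5}$ by $\|U\|_X^2=\langle U,(I_n-\frac12XX^T)U\rangle_\F$. Define
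\[
\g(X)=\mathrm{skew}(\nabla f(X)X^T)X,\qquad h(X)=\|\g(X)\|_X^2 .
\]
On $\St$, the field $\g$ is one half of the gradient for the canonical metric; it is denoted by $\mathrm{grad}f$ in~\cite{SH}. Since $\|X\|_2^2\le1+\delta(X)$,
\begin{equation}\label{norms}
\tfrac14\|\g\|_\F^2\le h\le\|\g\|_\F^2\ \text{ on }\St^{0.5},
\qquad \tfrac12\|\g\|_\F^2\le h\ \text{ on }\St .
\end{equation}
For $Y\in\St$ we also have
\begin{equation}\label{angle}
\langle\nabla f(Y),\g(Y)\rangle_\F=\|\mathrm{skew}(\nabla f(Y)Y^T)\|_\F^2\ge\|\g(Y)\|_\F^2 .
\end{equation}
The matrix $X^T\g(X)$ is skew-symmetric for every $X$. Hence $Z=X-\alpha\g(X)$ satisfies $Z^TZ=X^TX+\alpha^2\g(X)^T\g(X)$. In particular, $Z$ has full rank if $X$ does, and
\begin{equation}\label{tangent}
\delta(X-\alpha\g(X))\le\delta(X)+\alpha^2\|\g(X)\|_\F^2 .
\end{equation}

The polar factor $\Pol(Z)=Z(Z^TZ)^{-1/2}$ is a smooth function of the full-rank matrix $Z$. The Newton--Schulz map is $\Psi(Z)=\frac12Z(3I_p-Z^TZ)$. The following estimates are classical (see~\cite{BB}) and are proved in Appendix~\ref{app:NS}.

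\begin{lemma}\label{lem:NS}
If $\delta(Z)<1$, then $\|\Pol(Z)-Z\|_\F\le\delta(Z)$, $\|\Psi(Z)-Z\|_\F\le\delta(Z)$, and
\[
\|\Psi(Z)-\Pol(Z)\|_\F\le\delta(\Psi(Z))\le\delta(Z)^2 .
\]
\end{lemma}

We quote one result, which is also quoted in~\cite{SH}. It is not needed for any of the rates, and serves only to recover the explicit constant in~\eqref{explicit2}.

\begin{lemma}[{\cite[Proposition~2.2]{RB}}]\label{lem:QG}
Let $F$ be a $C^1$ function on a Riemannian manifold with distance $d$, let $x_*$ be a local minimizer, and let $\cS$ be the set of local minimizers with value $F(x_*)$. If $\mu>0$ and $F(x)-F(x_*)\le\frac1{2\mu}\|\mathrm{grad}F(x)\|^2$ for all $x$ near $x_*$, then $F(x)-F(x_*)\ge\frac\mu2d(x,\cS)^2$ for all $x$ near $x_*$.
\end{lemma}

\section{Gradient descent with one Newton--Schulz iteration (IRGD-StieONS)}\label{sec:analysis}

Algorithm~\ref{alg} is the method of~\cite{SH}. We abbreviate
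\[
\g_k=\g(X_k),\qquad h_k=h(X_k),\qquad \delta_k=\delta(X_k),\qquad Y_k=\Pol(X_k).
\]

\begin{algorithm}[ht]
\caption{IRGD-StieONS~\cite{SH}}\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\begin{algorithmic}[1]
\REQUIRE $X_0\in\St^{0.5}$; sequences $\{t_k\}$ and $\{\gamma_k\}$; $\bar\alpha>0$; $\sigma,\lambda\in(0,1)$.
\FOR{$k=0,1,2,\ldots$}
\STATE $\bar\alpha_k=\min\{\bar\alpha,\ t_k/(2\sqrt{h_k})\}$;
\STATE let $\alpha_k$ be the first $\alpha$ in the list $\bar\alpha_k,\lambda\bar\alpha_k,\lambda^2\bar\alpha_k,\ldots$ for which
\begin{equation}\label{armijo}
f(\Psi(X_k-\alpha\g_k))\le f(X_k)-\sigma\alpha h_k+\gamma_k;
\end{equation}
\STATE $X_{k+1}=\Psi(X_k-\alpha_k\g_k)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Global Convergence Analysis}

Assumptions~\ref{as:f}, \ref{as:t}, and~\ref{as:gamma} below are in force for the rest of the paper.

\begin{assumption}\label{as:f}
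$\nabla f$ is Lipschitz continuous on $\St^{0.5}$.
\end{assumption}

\begin{assumption}\label{as:t}
$0<t_k\le\lambda\sqrt{0.2}$, $\ t_{k+1}/t_k\to1$, $\ \sum_kt_k=\infty$, and $\sum_kt_k^4<\infty$.
\end{assumption}

Set $\theta_0=0.5$ and
\[
\theta_{k+1}=(\theta_k+t_k^2)^2,\qquad
\eta_k=\min\{\theta_{k+1},\ (\delta_k+\bar\alpha^2\|\g_k\|_\F^2)^2\}.
\]
The number $\eta_k$ will bound the error of the inexact retraction. Lemma~\ref{lem:theta} is proved in Appendix~\ref{app:theta}.

\begin{lemma}\label{lem:theta}
There is a constant $\bar M$ such that $\theta_k\le\min\{0.5,\bar Mt_k^4\}$ for all $k$.
\end{lemma}

The assumption on $\gamma_k$ involves the following constants; items (ii) and (iv) are verified in Appendix~\ref{app:const}. (i) On the compact set $\St^{0.5}$, let $L$ and $L_g$ be Lipschitz constants of $f$ and $\g$, and let $M_g$ be the maximum of $\|\g\|_\F$. (ii) On the same set, $h$ has the Lipschitz constant $L_h=2M_gL_g+2M_g^2$. (iii) Let $L_p$ be a Lipschitz constant of $\Pol$ on $\St^{0.7}\cup\{Y-\alpha\g(Y):Y\in\St,\ 0\le\alpha\le\bar\alpha\}$, which is a compact set of full-rank matrices. (iv) Let $L'>0$ be such that
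\begin{equation}\label{smooth}
f(\Pol(Y-\alpha\g(Y)))\le f(Y)-\alpha h(Y)+\tfrac{L'}2\alpha^2h(Y)
\qquad(Y\in\St,\ \alpha\ge0).
\end{equation}
The constants with the same names in~\cite{SH} are admissible. In particular, \eqref{smooth} follows from the retraction-smoothness inequality~\cite[(12)]{SH} in the direction $-\alpha\g(Y)$. Put
\[
A=LL_p(1+\bar\alpha L_g)+L+\bar\alpha L_h,\qquad
\iota=\min\{\bar\alpha,\ 2\lambda(1-\sigma)/L'\}.
\]

\begin{assumption}\label{as:gamma}
$\gamma_k\ge A\delta_k+L\eta_k$ for all $k$, and $\gamma_k=O(\delta_k+\eta_k)$.
\end{assumption}

This is implied by~\cite[Assumption~3.4]{SH}, which has the same upper bound and requires $\gamma_k\ge a_1\delta_k+\lambda^{-4}L\big(\eta_k+L_p(1+\bar\alpha L_g)\delta_k\big)$ with a constant $a_1\ge L+\bar\alpha(2M_gL_g+3M_g^2)$.

Theorem~\ref{thm:step} collects what we need to know about a single iteration.

\begin{theorem}\label{thm:step}
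For every $k$, the line search terminates, and
\begin{gather}
\delta_{k+1}\le\eta_k\le\theta_{k+1},\qquad
\|X_{k+1}-X_k\|_\F\le2\alpha_k\|\g_k\|_\F+\delta_k,\label{onestep}\\
\alpha_k\ge\min\{\iota,\ t_k/(2\sqrt{h_k})\}.\label{steplower}
\end{gather}
In particular, $t_k=O(\alpha_k)$.
\end{theorem}

\begin{proof}
By induction we may assume $\delta_k\le\theta_k$. Let $0\le\alpha\le\bar\alpha_k$ and $Z=X_k-\alpha\g_k$. By~\eqref{norms} we have $\alpha\|\g_k\|_\F\le t_k\le1$, so~\eqref{tangent} gives $\delta(Z)\le\delta_k+\alpha^2\|\g_k\|_\F^2\le\sqrt{\eta_k}\le0.7$. Lemma~\ref{lem:NS} yields
\[
\|\Psi(Z)-\Pol(Z)\|_\F\le\delta(\Psi(Z))\le\eta_k\le0.5,\qquad
\|\Psi(Z)-X_k\|_\F\le2\alpha\|\g_k\|_\F+\delta_k .
\]
Thus~\eqref{onestep} holds whichever trial step is accepted.

Suppose that also $\alpha\le2(1-\sigma)/L'$, and consider
\[
\phi(X)=f(\Pol(X-\alpha\g(X)))-f(X)+\sigma\alpha h(X).
\]
Then $\phi(Y_k)\le0$ by~\eqref{smooth}. Since $\|X_k-Y_k\|_\F\le\delta_k$, replacing $Y_k$ by $X_k$ changes the three terms of $\phi$ by at most $LL_p(1+\bar\alpha L_g)\delta_k$, $L\delta_k$, and $\bar\alpha L_h\delta_k$, respectively. Therefore
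\[
f(\Psi(Z))-f(X_k)+\sigma\alpha h_k\le\phi(X_k)+L\eta_k\le A\delta_k+L\eta_k\le\gamma_k .
\]
So only trial steps larger than $2(1-\sigma)/L'$ can be rejected, which proves termination and~\eqref{steplower}. The last claim follows from $\sqrt{h_k}\le M_g$ and $t_k\le1$.
\end{proof}

We measure the progress and the length of an iteration by
\[
D_k=\alpha_kh_k+\delta_k,\qquad s_k=\|X_{k+1}-X_k\|_\F .
\]
Since $\alpha_k$, $\delta_k$, and $\g_k$ are bounded, \eqref{norms} and~\eqref{onestep} imply
\begin{equation}\label{length}
\|\g_k\|_\F\,s_k+s_k^2=O(D_k).
\end{equation}
The next theorem is~\cite[Theorem~3.8]{SH}.

\begin{theorem}\label{thm:global}
We have $\|\g_k\|_{X_k}\to0$ and $\delta_k\to0$, and $f(X_k)$ converges to a limit $f_\infty$, which is the value of $f$ at every accumulation point of $\{X_k\}$.

Suppose further that $t_k=2\iota M_g(k+1)^{-1/4-\ell}$ with $\ell\in(0,\frac34)$. Put $b=\frac34-\ell$ and $\Delta=f(X_0)-\min_{\St^{0.5}}f+\sum_k\gamma_k$. Then, for every $\epsilon>0$,
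\begin{align*}
\|\g_k\|_{X_k}\le\epsilon&\quad\text{for some }k\le\Big(1+\frac{b\Delta}{\sigma\iota\epsilon^2}\Big)^{1/b}-1,\\
\delta_k\le\epsilon&\quad\text{for all }k\ge\Big(\frac{\bar M(2\iota M_g)^4}{\epsilon}\Big)^{1/(1+4\ell)}-1.
\end{align*}
As $\ell\to0$, the exponents of $1/\epsilon$ in these bounds tend to $\frac83$ and $1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:theta} and~\eqref{onestep}, the sequences $\delta_k$, $\eta_k$, and $\gamma_k$ are $O(t_k^4)$, hence summable. By~\eqref{armijo}, the bounded sequence $f(X_k)+\sum_{j\ge k}\gamma_j$ decreases by at least $\sigma\alpha_kh_k$ at step $k$. So $f(X_k)$ converges, $\sigma\sum_k\alpha_kh_k\le\Delta$, and $\sum_kD_k<\infty$. By~\eqref{length},
\[
\big|\,\|\g_{k+1}\|_\F^2-\|\g_k\|_\F^2\,\big|\le2L_g\|\g_k\|_\F\,s_k+L_g^2s_k^2=O(D_k),
\]
so $\|\g_k\|_\F^2$ converges. The limit is zero because $\sum_k\alpha_k\|\g_k\|_\F^2<\infty$, whereas $t_k=O(\alpha_k)$ gives $\sum_k\alpha_k=\infty$.

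For the stated choice of $t_k$, \eqref{steplower} gives $\alpha_k\ge\iota(k+1)^{b-1}$. If $N$ is the first index with $h_N\le\epsilon^2$, then $\Delta\ge\sigma\epsilon^2\sum_{k<N}\alpha_k\ge\sigma\epsilon^2\iota((N+1)^b-1)/b$, which is the first bound. The second follows from $\delta_k\le\bar Mt_k^4$.
\end{proof}

\subsection{Local Convergence Rate Analysis}

As in~\cite[Theorems~3.10 and~3.11]{SH}, we now add the local P\L{} condition at the level $f_\infty$. Let $\cS$ be the set of local minimizers of~\eqref{problem} with value $f_\infty$.

\begin{assumption}\label{as:PL}
Every accumulation point of $\{X_k\}$ is a local minimizer of~\eqref{problem}, and there are $\mu,r>0$ such that $|f(Y)-f_\infty|\le\frac1{2\mu}\|\g(Y)\|_\F^2$ for all $Y\in\St$ with $\dist(Y,\cS)\le2r$.
\end{assumption}

The sequences $\{X_k\}$ and $\{Y_k\}$ have the same accumulation points. Each of them lies in $\cS$ and, by~\eqref{norms}, has an open neighborhood in $\St$ on which $0\le f-f_\infty\le h/\mu$. By compactness, $Y_k$ eventually stays in the union of these neighborhoods. Since $\|X_k-Y_k\|_\F\le\delta_k$, we obtain, for all large $k$,
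\begin{equation}\label{PLk}
-L\delta_k\le f(X_k)-f_\infty\le h_k/\mu+B\delta_k,\qquad B=L+L_h/\mu .
\end{equation}

Lemma~\ref{lem:key} is the main step. It does not require the step sizes to be bounded away from zero.

\begin{lemma}\label{lem:key}
Let Assumption~\ref{as:PL} hold and let $q\in(0,1)$. There are $\beta>0$ and $\varepsilon_k\to0$ such that
\[
V_k=f(X_k)-f_\infty+\beta\delta_k
\]
satisfies, for all large $k$, the relations $V_k\ge0$, $D_k=O(V_k)$, and
\begin{equation}\label{contraction}
V_{k+1}\le\big(1-(1-\varepsilon_k)\min\{\mu\sigma\alpha_k,\,q\}\big)V_k .
\end{equation}
\end{lemma}

\begin{proof}
The minimum defining $\eta_k$ is at most the geometric mean of its two terms. Since $\sqrt{\theta_{k+1}}=O(t_k^2)$ and $t_k=O(\alpha_k)$, this gives
\begin{equation}\label{negligible}
\eta_k\le\sqrt{\theta_{k+1}}\,(\delta_k+4\bar\alpha^2h_k)=O(t_kD_k)=o(D_k).
\end{equation}
Choose $Q>0$ with $\gamma_k\le Q(\delta_k+\eta_k)$ for large $k$, and let $\beta=(Q+qB)/(1-q)$, so that $\beta-Q=q(B+\beta)>0$. By~\eqref{armijo}, $\delta_{k+1}\le\eta_k$, and~\eqref{negligible}, there is a sequence $\varepsilon_k\to0$ such that, for large $k$,
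\begin{equation}\label{descent}
\begin{aligned}
V_k-V_{k+1}&\ge\sigma\alpha_kh_k+(\beta-Q)\delta_k-(\beta+Q)\eta_k\\
&\ge(1-\varepsilon_k)\big(\sigma\alpha_kh_k+(\beta-Q)\delta_k\big).
\end{aligned}
\end{equation}
Thus $V_k$ is eventually nonincreasing. As $V_k\to0$, it is eventually nonnegative, and~\eqref{descent} gives $D_k=O(V_k)$. Finally, by~\eqref{PLk},
\[
\min\{\mu\sigma\alpha_k,q\}\,V_k\le\sigma\alpha_kh_k+q(B+\beta)\delta_k=\sigma\alpha_kh_k+(\beta-Q)\delta_k .
\]
Together with~\eqref{descent}, this proves~\eqref{contraction}.
\end{proof}

A first application of the lemma gives~\cite[Theorem~3.10]{SH}, which is stated there for $a\in(\frac14,\frac12)$. For a fixed cap, the analogous behavior is familiar from gradient clipping~\cite{KHS}.

\begin{theorem}\label{thm:cap}
Let Assumption~\ref{as:PL} hold and let $t_k=\Theta(k^{-a})$ with $a\in(\frac14,1)$. Then $\alpha_k\ge\iota$ for all large $k$.
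\end{theorem}

\begin{proof}
Take $q=\frac12$ in Lemma~\ref{lem:key}. Since $t_k=O(\alpha_k)$, there is $c>0$ with $V_{k+1}\le(1-ck^{-a})V_k$ for large $k$. Hence $V_k=O(\exp(-ck^{1-a}))=o(t_k^2)$, and so $\alpha_k^2h_k\le\bar\alpha D_k=o(t_k^2)$. Thus $\alpha_k<t_k/(2\sqrt{h_k})$ for large $k$, and~\eqref{steplower} forces $\alpha_k\ge\iota$.
\end{proof}

A second application gives the linear rate. The bounds~\eqref{explicit1} and~\eqref{explicit2} below contain~\cite[Theorem~3.11]{SH}, where $\rho'$ must exceed a constant larger than $L$ and the term $2C_{K_1}/\mu$ carries an extra factor $1+L/\rho'$.

\begin{theorem}\label{thm:linear}
Under the hypotheses of Theorem~\ref{thm:cap}, let $\alpha'>0$ be such that $\alpha_k\ge\alpha'$ for large $k$ and $\mu\sigma\alpha'<1$, and let $\rho\in(1-\mu\sigma\alpha',1)$. Then $X_k$ converges to a point $X_*\in\cS$, and
\begin{equation}\label{rates}
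|f(X_k)-f(X_*)|=O(\rho^k),\qquad \delta_k=O(\rho^{2k}),\qquad \|X_k-X_*\|_\F=O(\rho^{k/2}).
\end{equation}
Moreover, let $\rho'>L$ and $C_k=f(X_k)-f(X_*)+\rho'\delta_k$. There is $K_1$ such that, for all $k\ge K_1$,
\begin{gather}
f(X_{k+1})-f(X_*)\le\rho^{k-K_1}C_{K_1},\qquad \delta_{k+1}\le\rho^{k-K_1}C_{K_1}/\rho',\label{explicit1}\\
\dist(X_{k+1},\cS)\le\rho^{(k-K_1)/2}\Big(\sqrt{2C_{K_1}/\mu}+C_{K_1}/\rho'\Big).\label{explicit2}
\end{gather}
\end{theorem}

\begin{proof}
Take $q=\mu\sigma\alpha'$ in Lemma~\ref{lem:key}. The factor in~\eqref{contraction} tends to $1-q<\rho$, so $V_k=o(\rho^k)$. Since $\alpha_k\ge\alpha'$ for large $k$, we have $h_k+\delta_k=O(D_k)=O(V_k)$. With~\eqref{onestep} and~\eqref{length}, this gives
\[
|f(X_k)-f_\infty|=O(V_k),\qquad \delta_{k+1}\le\eta_k=O(V_k^2),\qquad s_k=O(\sqrt{V_k}).
\]
Summing the step lengths, as in~\cite{Polyak}, proves the convergence of $X_k$ and~\eqref{rates}.

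It remains to put these rates in explicit form. By~\eqref{PLk}, $C_k\ge(\rho'-L)\delta_k\ge0$ for large $k$. As $V_k-C_k=(\beta-\rho')\delta_k$, it follows that $C_k=\Theta(V_k)$, and hence $\delta_{k+1}=o(C_k)$. Next, give $\St$ the Frobenius metric. Then the gradient of $f$ has norm at least $\|\g\|_\F$ by~\eqref{angle} and the Cauchy--Schwarz inequality, and the Riemannian distance is at least $\dist$. So Lemma~\ref{lem:QG} applies at $X_*$, and there is $K$ such that
\[
\rho'\delta_{k+1}\le C_k,\qquad \tfrac\mu2\dist(Y_k,\cS)^2\le f(Y_k)-f(X_*)\le C_k\qquad(k\ge K).
\]
The nonnegative sequence $\{\rho^{-k}C_k\}_{k\ge K}$ tends to zero, so it attains its maximum at some index $K_1$. Then $C_k\le\rho^{k-K_1}C_{K_1}$ for $k\ge K_1$. Now~\eqref{explicit1} and~\eqref{explicit2} follow from $f(X_{k+1})-f(X_*)\le C_{k+1}$, $\delta_{k+1}\le C_k/\rho'$, and $\dist(X_{k+1},\cS)\le\sqrt{2C_{k+1}/\mu}+\delta_{k+1}$.
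\end{proof}

\begin{remark}
If $\bar\alpha\ge2\lambda(1-\sigma)/L'$, then Theorems~\ref{thm:cap} and~\ref{thm:linear} allow every $\rho\in(0,1)$ larger than $1-2\lambda\sigma(1-\sigma)\mu/L'$. This is the factor that~\eqref{smooth} and the P\L{} condition give for backtracking with the exact polar retraction, and it does not involve $\beta$, $t_k$, or $\gamma_k$. As noted in~\cite{SH}, one may also replace $\bar\alpha$ in the definition of $\bar\alpha_k$ by a varying number in $[\alpha_-,\bar\alpha]$, where $\alpha_->0$, such as a safeguarded Barzilai--Borwein step. The proofs above then hold with $\alpha_-$ in place of $\bar\alpha$ in the definition of $\iota$.
\end{remark}

\begin{remark}\label{rem:general}
Theorems~\ref{thm:cap} and~\ref{thm:linear} hold for every sequence $\{t_k\}$ satisfying Assumption~\ref{as:t}. The condition $t_k=\Theta(k^{-a})$ was used only to show that $V_k=o(t_k^2)$, which can be seen in general as follows. Put $H_k=h_k+\delta_k$. Then $\alpha_kH_k=O(V_k-V_{k+1})$ by~\eqref{descent}, $\alpha_kH_k\ge\min\{\iota H_k,\frac12t_k\sqrt{H_k}\}$ by~\eqref{steplower}, and $V_k=O(H_k)$ by~\eqref{PLk}. So $V_k-V_{k+1}\ge2c\min\{V_k,t_k\sqrt{V_k}\}$ for some $c\in(0,1)$ and all large $k$. For $w_k=\sqrt{V_k}$, this implies
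\[
w_{k+1}\le w_k-c\min\{w_k,t_k\}.
\]
Since $\sum_kt_k=\infty$, we have $w_k\le t_k$ infinitely often. Also $t_{k+1}\ge(1-c/2)t_k$ for large $k$. Hence, from a sufficiently large index with $w_k\le t_k$ onwards, each step multiplies $w_k/t_k$ by at most $(1-c)/(1-c/2)<1$, and $w_k/t_k\to0$.
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}

We have reproved the global and local linear convergence of IRGD-StieONS with the constants of~\cite{SH}, and shown that under the local hypotheses the iterates converge. The simplification comes from~\eqref{negligible}, which makes the merit function contract before the step sizes are known to be bounded away from zero. Lemma~\ref{lem:key} uses the Newton--Schulz map only through the estimates of Theorem~\ref{thm:step}. It would be natural to look for such estimates on other manifolds with a quadratically convergent feasibility correction.

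\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:NS}}\label{app:NS}
\begin{proof}
Let $s$ be a singular value of $Z$ and let $e=1-s^2\in(-1,1)$. The maps $\Pol$ and $\Psi$ keep the singular vectors and replace $s$ by $1$ and by $\psi=s(1+e/2)>0$, respectively. We have
\[
|1-s|\le|e|,\qquad |\psi-s|\le|e|,\qquad |\psi-1|\le|1-\psi^2|=\tfrac14e^2(3+e)\le e^2 .
\]
Square and sum over the singular values, using $\sum e^2=\delta(Z)^2$ and $\sum e^4\le\delta(Z)^4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:theta}}\label{app:theta}
\begin{proof}
Let $u_k=\theta_k+t_k^2$. If $\theta_k\le0.5$, then $u_k\le0.7$ and $\theta_{k+1}=u_k^2\le0.5$, so these bounds hold for all $k$. Hence $u_{k+1}\le0.7u_k+t_{k+1}^2$. Since $t_{k+1}/t_k\to1$, we get $u_{k+1}/t_{k+1}^2\le0.8\,u_k/t_k^2+1$ for large $k$. Thus $u_k/t_k^2$ is bounded, and $\theta_{k+1}=u_k^2=O(t_k^4)=O(t_{k+1}^4)$.
\end{proof}

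\subsection{The constants in items (ii) and (iv)}\label{app:const}
For $X,X'\in\St^{0.5}$,
\[
h(X)-h(X')=\big(\|\g(X)\|_X^2-\|\g(X')\|_X^2\big)-\tfrac12\langle\g(X'),(XX^T-X'X'^T)\g(X')\rangle_\F .
\]
In absolute value, the first term is at most $2M_gL_g\|X-X'\|_\F$. The second is at most $2M_g^2\|X-X'\|_\F$, because $\|X\|_2,\|X'\|_2\le2$. This gives $L_h$.

The existence of $L'$ follows by the argument of~\cite[Lemma~2.7]{BAC}. Let $Y\in\St$, $\alpha\ge0$, and $U=-\alpha\g(Y)$. If $\|U\|_\F^2\le0.5$, then by~\eqref{tangent} the segment from $Y$ to $Y+U$ lies in $\St^{0.5}$, and Lemma~\ref{lem:NS} gives $\|\Pol(Y+U)-(Y+U)\|_\F\le\|U\|_\F^2$. Assumption~\ref{as:f} then yields
\[
f(\Pol(Y+U))\le f(Y)+\langle\nabla f(Y),U\rangle_\F+C\|U\|_\F^2
\]
with $C>0$ independent of $Y$ and $\alpha$. After enlarging $C$, this also holds for $\|U\|_\F^2>0.5$, since $f$ and $\nabla f$ are bounded on $\St$. By~\eqref{norms} and~\eqref{angle}, inequality~\eqref{smooth} holds with $L'=4C$.

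\end{document}
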